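# Federated Learning with a Finite Bit Budget: The Exact Distortion-Rate Function for Any Number of Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) pays for accuracy with uplink bits. Rate-distortion bounds for one aggregation round do not say how many bits the whole training process needs. In this paper, we determine that number. Let $M$ devices hold Lipschitz, strongly monotone update maps from a class defined by quadratic two-point inequalities, and let $\psi$ be the largest angle that the class allows between a change of the model and the resulting change of an update. We prove that, in high dimension, the minimax squared primal-dual error with $R$ uplink bits per parameter is exactly $2^{-2R/\Gamma}$ at every rate, where
$$\Gamma=\tfrac12\Big(M+\sqrt{M^2+4(M-1)\tan^2\psi}\Big).$$
For smooth strongly convex losses with condition number $\kappa$, this holds with $4\tan^2\psi=(\kappa-1)^2/\kappa$. The same formula covers monotone equations and fixed points of averages of contractions. The converse applies to every interactive protocol. For devices with unequal smoothness, we give individual rates whose sum is asymptotically optimal when no device dominates.

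## I. Introduction

In federated learning (FL), $M$ devices train a model with $N$ parameters by exchanging messages with a parameter server (PS). The data stay on the devices, and the uplink is usually the scarce resource.

Yang, Ding and Yuan [1] asked for the fundamental trade-off between uplink cost and convergence. They treated one aggregation round as a lossy distributed source coding problem with $N\to\infty$, derived a Berger–Tung inner bound, and inserted its distortion into an analysis of gradient descent. This gives an achievable performance. It does not give a converse, because a protocol need not send gradients and can reuse what earlier rounds revealed.

One line of research obtains converses by restricting the algorithm. Round lower bounds under a span assumption appear in [2], and lower bounds for gradient and proximal oracles in [3]. For linear-span algorithms with independent unbiased compressors, [4] finds nearly tight orders. For one worker, [5] finds the best contraction factor within a class of quantized gradient methods.

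Another line allows arbitrary protocols. It began with the two-party bound of Tsitsiklis and Luo [6]. Alistarh and Korhonen [7] proved a bound of order $MN\log(1/\epsilon)$ for point-to-point messages at high accuracy. They left open both the dependence on the condition number and the complexity when all messages are public. Related bounds for regression and linear programming appear in [8], [9]. These works lead to the following question: what is the smallest error that any FL protocol can guarantee with a given number of bits?

Our contributions are as follows.

- We determine the minimax distortion-rate function for every number of devices, every rate, and every class of update maps in Section II. The class enters the formula through a single angle.
- We attain this function with quantized proximal updates. We prove the converse without restricting rounds, codes or local computation.
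- For unequal devices, we give explicit link rates and show that their sum is asymptotically optimal in large systems.

Several ingredients come from earlier work. Our two iterations are quantized relatives of Point-SAGA [10] and of the stochastic primal-dual method of [11]. They compress differences, as in [12], with spherical codes [13]. The geometric view of operator classes follows [14]. In the converse, the expansion of the solution is the subordination expansion of free probability [15], and Lemma 3 uses conditioning in the manner of [16]. Adding messages to control posterior variances, and then studying posterior means as martingales, follows an idea in [17].

Section II states the model and the main theorem. Sections III and IV give the achievability and converse parts. Section V treats unequal devices, Section VI evaluates the formula, and Section VII concludes.

*Notation:* We write $[M]=\{1,\dots,M\}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. A Haar matrix is uniform on the orthogonal group $O(N)$. Limits are taken as $N\to\infty$ with all other parameters fixed. "Bounded" means bounded by a constant independent of $N$, and $K$ denotes such a constant, which may change between uses. A term $o_P(1)$ tends to zero in probability, in norm if it is a vector.

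## II. System Model and Main Result

### A. Federated Learning System

Each of $M\ge2$ devices holds an update map $F_m:\mathbb R^N\to\mathbb R^N$. The PS seeks $\theta^\star$ with
$$\sum_{m=1}^M F_m(\theta^\star)=0 .$$
In loss minimization, $F_m=\nabla L_m$. Games and fixed-point problems lead to maps that are not gradients.

**Assumption 1.** There is a known nonempty compact convex set $\mathcal K\subset\{(a,b):a>0,\ b\ge a^2\}$ such that, for every $m$ and all $\theta\ne\theta'$,
$$\left(\frac{\langle\Delta F,\Delta\theta\rangle}{\|\Delta\theta\|^2},\ \frac{\|\Delta F\|^2}{\|\Delta\theta\|^2}\right)\in\mathcal K,\qquad \Delta\theta=\theta-\theta',\quad\Delta F=F_m(\theta)-F_m(\theta').$$

Such maps are Lipschitz and strongly monotone, so $\theta^\star$ exists and is unique. Define the angle $\psi\in[0,\pi/2)$ and the scale $\ell$ of the class by
$$\cos\psi=\min_{(a,b)\in\mathcal K}\frac a{\sqrt b}=\frac{a_0}{\sqrt{b_0}},\qquad \ell=\sqrt{b_0}.$$
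The minimizer $(a_0,b_0)$ is unique by strict convexity of the parabola. Table I gives examples.

**Table I.** Classes of update maps, with $\kappa=\Omega/\omega$ and $\beta<1$.

| Maps | Inequalities | $\ell$ | $\tan^2\psi$ |
|---|---|---|---|
| Gradients of $\omega$-strongly convex, $\Omega$-smooth losses | $b\le(\omega+\Omega)a-\omega\Omega$ | $\sqrt{\omega\Omega}$ | $(\kappa-1)^2/(4\kappa)$ |
| $\omega$-strongly monotone, $\Omega$-Lipschitz | $a\ge\omega,\ b\le\Omega^2$ | $\Omega$ | $\kappa^2-1$ |
| $\omega$-strongly monotone, $1/\Omega$-cocoercive | $a\ge\omega,\ b\le\Omega a$ | $\sqrt{\omega\Omega}$ | $\kappa-1$ |
| Identity minus a $\beta$-contraction | $b\le2a-1+\beta^2$ | $\sqrt{1-\beta^2}$ | $\beta^2/(1-\beta^2)$ |

The primal-dual solution is $w^\star=(\theta^\star,g_1^\star,\dots,g_M^\star)$, where $g_m^\star=F_m(\theta^\star)$. We use the norm
$$\|w\|^2=\|\theta\|^2+\frac1{M\ell^2}\sum_m\|g_m\|^2 .$$
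The two terms of $\|w^\star\|^2$ measure the initial distance to the solution and the heterogeneity at the solution. An instance is *admissible* if it satisfies Assumption 1 and $\|w^\star\|\le1$.

### B. Analysis Framework for the Training Process

All parties share unlimited randomness, independent of the instance. At each time, the PS uses the bits received so far either to request one more bit from a device or to stop and output $\hat w$. The downlink is free. Each bit is therefore an arbitrary measurable function of the sender's map, the shared randomness and all earlier bits.

**Definition 1.** A pair $(R,D)$ is achievable if, for every $\epsilon>0$ and all large $N$, some protocol sends at most $N(R+\epsilon)$ uplink bits in total and satisfies $\mathbb E\|\hat w-w^\star\|^2\le D+\epsilon$ on every admissible instance. The least such $D$ is $D^\star(R)$. We define $D_\theta^\star(R)$ in the same way with the model error $\|\hat\theta-\theta^\star\|^2$.

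**Remark 1.** This framework contains the aggregation codes of [1], used over any number of rounds. Side information does not affect the rate if it takes $o(N)$ bits.

### C. The Distortion-Rate Function

**Theorem 1.** *For every $M\ge2$, every class in Assumption 1 and every $R\ge0$,*
$$D^\star(R)=2^{-2R/\Gamma},\qquad \Gamma=\frac{M+\sqrt{M^2+4(M-1)\tan^2\psi}}2 .\tag{1}$$
*Moreover,*
$$\frac{\Gamma-M+1}{2\Gamma-M}\,2^{-2R/\Gamma}\le D_\theta^\star(R)\le2^{-2R/\Gamma}.\tag{2}$$
*For the first class in Table I, both statements remain true when the maps are required to be gradients.*

*Proof.* See Sections III and IV. ∎

**Remark 2.** The prefactor in (2) is at least $1/M$. Hence training smooth strongly convex losses to root-mean-square model error $\epsilon$ costs
$$\frac12\left(M+\sqrt{M^2+(M-1)\frac{(\kappa-1)^2}{\kappa}}\right)\log_2\frac1\epsilon+O(1)$$
bits per parameter, where $O(1)$ depends only on $M$ and $\kappa$. The excess average loss lies between $\omega/2$ and $\Omega/2$ times the squared model error, so it has the exponent in (2).

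From now on, we divide all maps by $\ell$, so that $\ell=1$. Put
$$c=\cos\psi,\qquad z=(\Gamma-1)c,\qquad h=\frac z{M-1},\qquad \tau=\frac{\tan^2\psi}{\Gamma^2}.$$
The equation $\Gamma(\Gamma-M)=(M-1)\tan^2\psi$ gives
$$h=\frac{1+cz}{z+c},\qquad 1+zh=\frac{2\Gamma-M}{\Gamma-M+1},\qquad 1-(M-1)\tau=\frac M\Gamma .\tag{3}$$
Since $z\ge h$, the first identity implies $z\ge1$, and then $h\le1$.

## III. An Achievability Scheme

### A. Quantized Updates

The following lemma converts a decrease condition for exact updates into a code. It allows any norm of the form $\|w\|^2=\|\theta\|^2+\sum_m a_m\|g_m\|^2$ with fixed $a_m>0$. Write $V(w)=\|w-w^\star\|^2$, and assume that $\|w^\star\|$ is bounded.

**Lemma 1.** *Suppose that, at state $w$, device $m$ can compute $u_m\in\mathbb R^N$ and the PS can compute a state increment $v$, all of norm at most $K\sqrt{V(w)}$. Let $B_mu$ be a state whose blocks are fixed scalar multiples of $u$. Suppose that constants $\gamma_m>0$ satisfy*
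$$\sum_m\gamma_m\big[V(w+B_mu_m)-V(w)\big]+2\langle w-w^\star,v\rangle\le-V(w)\tag{4}$$
*on a linear subspace containing all values of $v$ and the ranges of the $B_m$. Then, for $b,\epsilon>0$ and all large $N$, there is a protocol in which device $m$ sends at most $N\gamma_mb$ bits and $\mathbb EV(\hat w)\le2^{-2b}V(0)+\epsilon$.*

*Proof.* See Appendix A. ∎

### B. The Training Algorithm

**Algorithm 1.** Start from $\theta=g_1=\dots=g_M=0$, and repeat the following for $T$ rounds.

1. Device $m$ solves $F_m(p_m)+zp_m=g_m+z\theta$ and sets $u_m=p_m-\theta$.
2. It sends a quantized version $\hat u_m$ at rate $R/(MT)$, using the code of Appendix A.
3. The PS broadcasts $\sum_l\hat u_l$. The states become
$$\theta\leftarrow\theta+\sum_l\hat u_l,\qquad g_m\leftarrow g_m-z\hat u_m+h\sum_{l\ne m}\hat u_l .$$

**Proposition 1.** *With $T$ sufficiently large for the tolerance in Definition 1, Algorithm 1 achieves $(R,2^{-2R/\Gamma})$.*

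*Proof.* The convex sets $\mathcal K$ and $\{b>a^2/c^2\}$ are disjoint, and their closures meet at $(c,1)$. The tangent to the parabola at this point separates them. Thus every admissible map satisfies
$$2\langle\Delta F,\Delta\theta\rangle-c\big(\|\Delta\theta\|^2+\|\Delta F\|^2\big)\ge0.\tag{5}$$

We work on the subspace $\sum_mg_m=0$. Let $e=\theta-\theta^\star$ and $d_m=g_m-g_m^\star$, so that $\sum_md_m=0$. Monotonicity gives $\|p_m-\theta^\star\|\le\|e+d_m/z\|$, so $\|u_m\|\le K\sqrt V$.

Let $B_mu$ add $u$ to $\theta$, add $-zu$ to $g_m$, and add $hu$ to every other $g_l$. Expanding $V$ and using $z=(M-1)h$ gives
$$V(w+B_mu_m)-V(w)=2\langle e-hd_m,u_m\rangle+(1+zh)\|u_m\|^2.\tag{6}$$
Apply (5) to $p_m$ and $\theta^\star$, for which $\Delta\theta=e+u_m$ and $\Delta F=d_m-zu_m$. Divide its left side by $z+c$ and add it to (6). By the first identity in (3), all terms containing $u_m$ cancel, leaving
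$$V(w+B_mu_m)-V(w)\le\frac{2\langle e,d_m\rangle-c(\|e\|^2+\|d_m\|^2)}{z+c}.$$
The right sides sum to $-(M/\Gamma)V(w)$. Hence (4) holds with $\gamma_m=\Gamma/M$ and $v=0$. Apply Lemma 1 with $b=R/\Gamma$. For $R=0$, output zero. ∎

## IV. A Converse for All Protocols

### A. A Least Favorable Instance

**Lemma 2.** *For even $N$, there is a matrix $\Lambda$ satisfying Assumption 1 such that $\Xi=(hI-\Lambda)(\Lambda+zI)^{-1}$ satisfies*
$$\|\Xi\|\le K,\qquad|\operatorname{tr}\Xi|\le K,\qquad\|\Xi\|_F^2/N\to\tau .$$
*For the first class in Table I, $\Lambda$ can be chosen symmetric.*

*Proof.* Let $\Lambda$ be a direct sum of planar rotations by $\psi$. Its pair in Assumption 1 is always $(c,1)\in\mathcal K$. The matrix $\Xi$ is normal. By (3), its eigenvalues are
$$\frac{h-e^{\pm i\psi}}{z+e^{\pm i\psi}}=\mp i\,\frac{\sin\psi}{z+c}=\mp i\sqrt\tau .$$

For the gradient class, take $\Lambda$ diagonal with entries $\lambda_\pm=\kappa^{\pm1/2}$. These have product $1$ and sum $2/c$. The two eigenvalues of $\Xi$ then satisfy
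$$-\xi_+\xi_-=\frac{2h/c-1-h^2}{1+2z/c+z^2}=\frac{1-c^2}{(z+c)^2}=\tau .$$
They have opposite signs, or both vanish. Choose their multiplicities so that the trace is bounded. Taking traces in $(\Xi-\xi_+I)(\Xi-\xi_-I)=0$ gives the last assertion. ∎

Fix $\sigma>0$ and a deterministic vector $s$ with $\|s\|^2=\sigma$. For independent Haar matrices $O_m$, set
$$H_m=O_m\Lambda O_m^\top,\qquad \Xi_m=O_m\Xi O_m^\top,\qquad s_m=O_ms,$$
$$F_m(\theta)=H_m\theta-(H_m+zI)s_m .$$
Define $x_m=(\theta^\star-g_m^\star/h)/M$ and $y_m=\sum_{l\ne m}x_l$. Then $\theta^\star=\sum_mx_m$ and $g_m^\star+z\theta^\star=(z+h)y_m$. The equations $F_m(\theta^\star)=g_m^\star$ become
$$x_m=s_m+\Xi_my_m,\qquad m\in[M].\tag{7}$$
This change of variables is reversible for arbitrary vectors $s_m$. Strong monotonicity therefore shows that (7) has a unique solution for any such vectors, with
$$\sum_m\|x_m\|\le K\sum_m\|s_m\|.\tag{8}$$

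### B. The Lower Bound

Write $\operatorname{mmse}(Z)$ for the minimum mean squared error in estimating $Z$ from the transcript and the shared randomness.

**Proposition 2.** *For this instance, $\sum_m\|x_m\|^2$ and $\|\theta^\star\|^2$ tend to $\Gamma\sigma$ in probability. For every sequence of protocols using at most $NR$ bits, both $\sum_m\operatorname{mmse}(x_m)$ and $\operatorname{mmse}(\theta^\star)$ are at least $\Gamma\sigma\,2^{-2R/\Gamma}-o(1)$.*

*Proof.* See Appendices B and C. ∎

**Remark 3.** The idea of the proof is as follows. Let $q_m$ be the squared norm of the current public estimate of $x_m$. Device $m$ can usefully apply $\Xi_m$ only to the public estimate of $y_m$. The energy that it has available but has not yet described is
$$r_m(q)=\sigma+\tau\sum_{l\ne m}q_l-q_m.\tag{9}$$
We show that the total rate, in nats, must cover $\frac12\sum_m\int dq_m/r_m$ along the path taken by $q$. The symmetric path minimizes this integral.

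*Proof of Theorem 1.* Proposition 1 gives the upper bounds. For a state with $\sum_mg_m=0$ and coordinates $x_m=(\theta-g_m/h)/M$,
$$\|w\|^2=Mh^2\sum_m\|x_m\|^2+(1-h^2)\|\theta\|^2.\tag{10}$$
The two coefficients are nonnegative and sum to $1+zh$.

Choose $\sigma$ with $(1+zh)\Gamma\sigma=1-\epsilon$. By Proposition 2, the instance is admissible with probability tending to one. We may project the protocol's output onto the unit ball, and $w^\star$ is bounded by (8). Thus inadmissible instances contribute only $o(1)$ to the average error.

Apply (10) to the error of the posterior mean. Proposition 2 gives $\operatorname{mmse}(w^\star)\ge(1-\epsilon)2^{-2R/\Gamma}-o(1)$. The same bound, divided by $1+zh$, holds for $\theta^\star$. Both bounds are continuous in $R$. Letting $\epsilon\to0$ and using (3) proves (1) and (2). ∎

## V. Devices with Unequal Smoothness

Consider the global loss
$$L(\theta)=\tfrac12\|\theta\|^2+\sum_mf_m(\theta),$$
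where $f_m$ is convex and $\kappa_m$-smooth, with $\kappa_m>0$. A positively weighted sum of smooth strongly convex losses takes this form after collecting the known quadratic terms and rescaling. Here we put $g_m^\star=\nabla f_m(\theta^\star)$ and consider instances with $\max_m\|g_m^\star\|\le1$.

A vector $(\gamma_1,\dots,\gamma_M)$ is an *achievable slope* if there is a constant $K$ such that, for every $b>0$, model error $K2^{-2b}$ is achievable in the sense of Definition 1 with individual rates $\gamma_mb$.

**Theorem 2.** *Let $\Gamma_m=\frac12(1+\sqrt{1+\kappa_m})$ and $S=\sum_m\Gamma_m$. The slope $(\Gamma_1,\dots,\Gamma_M)$ is achievable. Every achievable slope satisfies, for every set $\mathcal S$ of $k\ge2$ devices,*
$$\sum_{m\in\mathcal S}\gamma_m\ge\sqrt{k(k-1)}\,\min_{m\in\mathcal S}\Gamma_m.\tag{11}$$
*Consequently, the optimal total slope lies between $S-2\sqrt{S\max_m\Gamma_m}$ and $S$.*

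*Proof.* See Appendix D. ∎

In particular, the ratio of the optimal total slope to $S$ tends to one whenever $\max_m\Gamma_m/S\to0$.

## VI. Numerical Results

Table II evaluates (1). Each entry is the number of uplink bits per parameter needed to halve the worst-case root-mean-square error.

**Table II.** Values of $\Gamma$.

| $M$ | Gradients, $\kappa=10$ | Gradients, $\kappa=10^2$ | Gradients, $\kappa=10^4$ | Monotone Lipschitz, $\kappa=10^2$ |
|---|---|---|---|---|
| 2 | 2.74 | 6.05 | 51.0 | 101.0 |
| 8 | 9.49 | 17.69 | 136.3 | 268.6 |
| 20 | 21.77 | 33.78 | 228.2 | 446.0 |

For gradients with $\kappa\ll M$, we have $\Gamma\approx M$, so training costs about as much as averaging $M$ independent vectors. For $\kappa\gg M$, we have $\Gamma\approx\frac12\sqrt{(M-1)\kappa}$.

## VII. Conclusion

We determined the high-dimensional minimax distortion-rate function of FL for any number of devices. It depends only on $M$ and one angle. Separate quantization with feedback attains it. Thus exploiting correlation between updates, as in [1], can help on particular instances but cannot improve the worst case when rounds are unrestricted. We have not determined the exact function for a fixed number of rounds, or the exact slope region for finitely many unequal devices.

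## Appendix A: Proof of Lemma 1

For a rate $r>0$, draw $2^{\lfloor Nr-3\log_2N\rfloor}$ independent uniform unit vectors from the shared randomness. To encode $u$, send the index of the codeword $\zeta$ that maximizes $\langle\zeta,u\rangle$. Also send the number $\nu$ obtained by rounding $\min(\|u\|,N)$ down to a multiple of $1/N$. This uses at most $Nr$ bits. Decode as $\hat u=\sqrt{\alpha(r)}\,\nu\zeta$, where $\alpha(r)=1-2^{-2r}$.

For $0<t<1$, the spherical cap $\{\zeta_1\ge t\}$ has measure $(1-t^2)^{N/2+o(N)}$. Hence the largest correlation tends to $\sqrt{\alpha(r)}$ in probability. By symmetry about $u$, uniformly over bounded $u$,
$$\mathbb E\hat u=\alpha(r)u+o(1),\qquad\|\hat u\|^2\le\alpha(r)\|u\|^2 .$$

Use $T$ rounds, independent codebooks, and rate $\gamma_mb/T$ for device $m$. Put $\alpha=2b\ln2/T$ and $\alpha_m=\alpha(\gamma_mb/T)=\gamma_m\alpha+O(T^{-2})$. Starting from zero, update
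$$w^+=w+\sum_mB_m\hat u_m+\alpha v .$$
For fixed $T$, all states are bounded. Given $w$, the $\hat u_m$ are independent, so cross terms between different increments have mean $O(T^{-2})V(w)+o(1)$. Also, $\|B_mu\|^2$ is a fixed multiple of $\|u\|^2$. Therefore
$$\mathbb E[V(w^+)\mid w]-V(w)\le\sum_m\alpha_m[V(w+B_mu_m)-V(w)]+2\alpha\langle w-w^\star,v\rangle+O(T^{-2})V(w)+o(1).$$
By (4), the final error is at most $(1-\alpha+O(T^{-2}))^TV(0)+o(1)$. The factor tends to $2^{-2b}$ as $T\to\infty$. Choose $T$ first and then $N$. ∎

## Appendix B: Products of Randomly Rotated Matrices

Let $U_1,U_2,\dots$ be finitely many independent Haar matrices. Call a deterministic matrix $B$ *centered* if $\|B\|\le K$ and $\operatorname{tr}B=o(N)$. A factor of type $m\ge1$ has the form $U_mBU_m^\top$ with $B$ centered. A factor of type $0$ is a centered matrix. An *alternating product* has a fixed positive number of factors, and neighboring factors have different types.

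The lemmas hold for arbitrary sequences indexed by $N$. They therefore hold uniformly, and can be applied conditionally on independent variables.

**Lemma 3.** *If $P$ is an alternating product whose end factors have nonzero types, then $u^\top Pv=o_P(1)$ for bounded deterministic $u,v$.*

*Proof.* Let $\zeta$ be uniform on the unit sphere of a subspace of bounded codimension. Let $E$ be a fixed subspace of bounded dimension, and let $B$ be centered. Second moments on the sphere show that $\zeta^\top B\zeta$ and the projections of $\zeta$ and $B\zeta$ onto $E$ are $o_P(1)$. Thus
$$\operatorname{proj}_E\zeta=o_P(1),\qquad\operatorname{proj}_{E+\mathbb R\zeta}B\zeta=o_P(1).\tag{12}$$

Apply the factors to $v$ from right to left, revealing the $U_m$ only on the directions needed. At each stage, $U_m^\top$ is known on a subspace $E_m$ of bounded dimension. Conditionally on what has been revealed, it is a uniform isometry between the two orthogonal complements.

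We claim that the input $v'$ of each factor of type $m\ge1$ has projection $o_P(1)$ on $E_m$. This holds initially, since $E_m=\{0\}$. Suppose it holds for a factor $U_mBU_m^\top$. Revealing $U_m^\top v'$ gives $\beta\zeta+o_P(1)$, with $\beta$ bounded and $\zeta$ a new uniform direction. By (12), multiplication by $B$ makes this vector asymptotically orthogonal to the subspace on which $U_m$ is now known. Revealing its image under $U_m$ therefore gives $\beta'\zeta'+o_P(1)$, with another new uniform direction $\zeta'$. If a component to be revealed is zero, we reveal an arbitrary new direction instead.

All directions in the subspaces $E_l$, apart from $\zeta'\in E_m$, were determined before $\zeta'$. If the next factor has type $l\notin\{0,m\}$, the first part of (12) continues the induction. If it has type $0$, the second part does so for the factor after it. Finally, the last output is a multiple of a new uniform direction plus $o_P(1)$, so it is asymptotically orthogonal to $u$. ∎

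**Lemma 4.** *Let $Y_m$ be independent random objects, with $U_m$ a function of $Y_m$. Let $P$ be an alternating product without type-$0$ factors, whose leftmost type is not $a$ and whose rightmost type is not $b$. If matrices $\Delta=\Delta(Y_a)$ and $\Delta'=\Delta'(Y_b)$ have Frobenius norms bounded in probability, then $\|\Delta P\Delta'\|_F=o_P(1)$.*

A deterministic $\Delta$ is covered by giving it a new index $a$.

*Proof.* Sample a row of $\Delta$ and a column of $\Delta'$ with probabilities proportional to their squared norms, including the sampling randomness in $Y_a$ and $Y_b$. This reduces the claim to $\mathbb E(u^\top Pv)^2\to0$ for unit vectors $u(Y_a)$ and $v(Y_b)$. If $a=b$, condition on $Y_a$ and use Lemma 3.

If $a\ne b$, form $P'$ and $v'$ by replacing every $Y_m$, $m\ne a$, with an independent copy $Y_m'$. Then
$$\mathbb E(u^\top Pv)^2\le\mathbb E\big\|\mathbb E[Pvv^\top P^\top\mid Y_a]\big\|_F\le\big(\mathbb E(v^\top P^\top P'v')^2\big)^{1/2}.$$
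Condition on $Y_b,Y_b'$, and regard their factors as type $0$. Two such factors can be adjacent only at the center of $P^\top P'$. In that case, merge them. Their product has trace $N\cdot o_P(1)$, by Lemma 3 averaged over the diagonal entries. The resulting product is alternating and has nonzero end types, so Lemma 3 applies. ∎

## Appendix C: Proof of Proposition 2

### A. Expansion of the Solution

The *letters* of device $m$ are $\Xi_m$ and
$$\Theta_m=\Xi_m^\top\Xi_m-(\|\Xi\|_F^2/N)I .$$
Its *roots* are $s_m$ and $\Xi_m^\top s_m$. A *word* is a vector $A_k\cdots A_2a_1$ of fixed length $k\ge1$, where $a_1$ is a root, the $A_i$ are letters, and neighboring factors come from different devices. A word belongs to the device of its leftmost factor.

More generally, a bounded random vector *belongs to $m$* if, for every $\epsilon>0$, it is eventually within $\epsilon$ in $L^2$ of a fixed finite sum of words belonging to $m$.

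Vectors belonging to different devices have inner product $o_P(1)$. For two roots, this follows from independence and isotropy. For other pairs of words, it is Lemma 4. The general case follows by approximation.

Set $v_m^{(0)}=s_m$ and $v_m^{(j+1)}=\Xi_m\sum_{l\ne m}v_l^{(j)}$. Expanding $\Xi_m^\top\Xi_m$ in terms of $\Theta_m$ and using this orthogonality gives
$$\|v_m^{(j)}\|^2=\sigma\big((M-1)\tau\big)^j+o_P(1).$$
The sums $\sum_{i<j}v_m^{(i)}$ solve (7) with $s_m$ replaced by $s_m-v_m^{(j)}$. Since $(M-1)\tau<1$, (8) shows that $x_m$ belongs to $m$. Hence $\Xi_my_m$ and $\Theta_my_m$ also belong to $m$.

Squaring (7) now gives $\|x_m\|^2=\sigma+\tau\sum_{l\ne m}\|x_l\|^2+o_P(1)$. Summing over $m$ and using (3) proves the first assertion of Proposition 2.

### B. Posterior Laws

Call a product law $\pi=\bigotimes_m\pi_m$ of $(O_1,\dots,O_M)$ *regular* if the following hold.

- **(R1)** Each $\pi_m$ has density at most $2^{(R+1)N}$ with respect to Haar measure.
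- **(R2)** For all unit vectors $u,v$, letters $A$ and roots $a$, the variances of $u^\top Av$ and $u^\top a$ are at most $N^{-1/8}$.

The prior is regular for large $N$, since these variances are $O(1/N)$.

**Lemma 5.** *Under (R1), every letter satisfies $\|\mathbb E_\pi A\|_F\le K$. Uniformly over regular laws, every word $W$ satisfies $\|\operatorname{Cov}_\pi W\|\to0$. If $AW$ is also a word, then $\|\mathbb E_\pi[AW]-\mathbb E_\pi A\,\mathbb E_\pi W\|\to0$ uniformly.*

*Proof.* We use concentration on $SO(N)$ [18, Ch. 5]: a function $f$ that is $1$-Lipschitz in Frobenius distance satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{Kt^2/N}$ for a universal $K$. Flipping one column maps between the components of $O(N)$ and moves each matrix by distance $2$. Hence $\mathbb Ee^{N(f-\mathbb Ef)}\le e^{KN}$ on $O(N)$.

Jensen's inequality and (R1) give $\mathbb E_{\pi_m}f-\mathbb Ef\le K$. By Kantorovich–Rubinstein duality, we can couple $O_m\sim\pi_m$ with a Haar matrix $U_m$ so that $\mathbb E\|O_m-U_m\|_F\le K$. Take these couplings independently.

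A letter $A=O_mBO_m^\top$ then splits as $A=G+\Delta$, with
$$G=U_mBU_m^\top,\qquad\|\Delta\|\le K,\qquad\mathbb E\|\Delta\|_F\le K .$$
Since $\mathbb EG=(\operatorname{tr}B/N)I$ and $|\operatorname{tr}B|\le K$, the first assertion follows.

Take any sequence of regular laws and bounded deterministic vectors $u$. Denote means by bars. For a word of length $k\ge2$, we show that
$$u^\top(A_k-\bar A_k)A_{k-1}\cdots A_2a_1=o_P(1).\tag{13}$$
Put $\Delta_1=a_1$. Expand the first matrix as $G_k+(\Delta_k-\bar A_k)$ and the others as $G_i+\Delta_i$. In any term containing a $G_i$, apply Lemma 4 to a maximal block of consecutive $G$'s and its two neighbors. The other factors have bounded operator norms, so the term is $o_P(1)$.

The one remaining term begins with
$$u^\top(\Delta_k-\bar A_k)\Delta_{k-1}=u^\top(A_k-\bar A_k)\Delta_{k-1}-u^\top G_k\Delta_{k-1}.$$
The last expression is $o_P(1)$ by Lemma 4. Since $A_k$ and $\Delta_{k-1}$ are independent, (R2) bounds the conditional mean squared norm of the first expression on the right by $KN^{-1/8}\|\Delta_{k-1}\|_F^2$. This proves (13).

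Apply (13) repeatedly, replacing $u$ by $\bar A_k^\top u$, and finish with (R2) for the root. We obtain $u^\top(W-\bar A_k\cdots\bar A_2\bar a_1)\to0$ in probability, and hence in $L^2$ by boundedness. The laws and vectors were arbitrary, so the convergence is uniform. Both remaining assertions follow. ∎

### C. Making the Posteriors Regular

Fix the shared randomness at a value whose error is no larger than the average. It suffices to treat the resulting deterministic protocol. Each transcript restricts each $O_m$ separately. Thus the posterior is a product law, and a bit changes only its sender's factor.

We add bits as follows. After an original bit, suppose that a scalar $f$ of the sender violates (R2). Choose such an $f$ by a fixed rule, and let the sender report whether $f$ exceeds its posterior mean. Repeat until (R2) holds. An original bit together with its added bits is one *step*. Abort if the number of added bits reaches $\lceil\sqrt N\rceil$, or if the current transcript has probability below $2^{-(R+1)N}$.

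There are at most $2^{NR+\sqrt N+2}$ partial transcripts. The second kind of abort therefore has probability at most $2^{-N/2}$ for large $N$. Let $\mathcal Z$ list all letters and roots, viewed as one Euclidean vector. By Lemma 5 and $\|\mathcal Z\|^2\le KN$,
$$\mathbb E\big\|\mathbb E[\mathcal Z\mid\text{final transcript}]\big\|^2\le K.\tag{14}$$

Each $f$ is a linear functional of $\mathcal Z$ of norm one, and $|f|\le K$. An added bit therefore contributes at least
$$\operatorname{Var}\big(\mathbb E[f\mid\text{bit}]\big)\ge\big(\mathbb E|f-\mathbb Ef|\big)^2\ge N^{-1/4}/K$$
to the conditional quadratic variation of the posterior mean of $\mathcal Z$. By (14), the expected number of added bits is at most $KN^{1/4}$. So the first kind of abort also has probability $o(1)$.

Without an abort, the new transcript contains the old one. Since the targets are bounded, it suffices to prove the lower bound for the new protocol.

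Let $\mathcal F_t$ be generated by the transcript after $t$ steps, for $0\le t\le n=\lfloor NR\rfloor$. The transcript is frozen after termination or abort. The posterior after each step is regular unless an abort has occurred, and the sender in step $t$ is $\mathcal F_{t-1}$-measurable. Write
$$[Z]_t=\mathbb E[Z\mid\mathcal F_t],\qquad\partial_tZ=[Z]_t-[Z]_{t-1}.$$
The symmetry $O_m\mapsto-O_m$ gives $[W]_0=0$ for every word, and $[x_m]_0=0$.

### D. Evolution of the Posterior Means

**Lemma 6.** *Let $Z$ belong to $m$ and $Z'$ to $l\ne m$. Let $T\le T'$ be stopping times, and let $A$ be a letter of $m$. Then:*

*(a) $\langle u,[Z]_{T'}-[Z]_T\rangle=o_P(1)$ for bounded $\mathcal F_T$-measurable $u$;*

*(b) $[AZ']_T=[A]_T[Z']_T+o_P(1)$;*

*(c) $\mathbb E\sum_t\|\partial_tZ\|^2\,\mathbf 1\{\text{the sender in step }t\text{ is not }m\}\to0$;*

*(d) $\langle[Z]_T,[Z']_T\rangle=o_P(1)$.*

*Proof.* Conditional expectation contracts $L^2$, and martingale increments are orthogonal. It therefore suffices to treat words. Parts (a) and (b) follow from Lemma 5.

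We next show that, if $W$ is a word and $B$ is a letter or the transpose of a word, then
$$\mathbb E\sum_t\|[B]_{t-1}\partial_tW\|^2\to0.\tag{15}$$
Fix $\epsilon>0$. Let $S_0=0$, and let $S_{i+1}$ be the first $t>S_i$ with $\|[B]_t-[B]_{S_i}\|_F>\epsilon$, or $n$ if there is none. By (14), or by boundedness if $B$ is a transposed word, the expected number of indices with $S_i<n$ is at most $1+K/\epsilon^2$.

On each interval, replace $[B]_{t-1}$ by $[B]_{S_i}$. The left side of (15) is then at most
$$2\epsilon^2\mathbb E\|W\|^2+2\sum_i\mathbb E\big\|[B]_{S_i}\big([W]_{S_{i+1}}-[W]_{S_i}\big)\big\|^2 .$$
The $i$th increment vanishes if $S_i=n$ or an abort has already occurred. Otherwise its conditional contribution is at most $\|[B]_{S_i}\|_F^2\,\|\operatorname{Cov}(W\mid\mathcal F_{S_i})\|$, which is uniformly $o(1)$ by Lemma 5. Letting $N\to\infty$ and then $\epsilon\to0$ proves (15).

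We prove (c) by induction on word length. For a root, the sum is zero. Consider $AW$, with $W$ belonging to $l\ne m$. Let $\widetilde W_t$ be the sum of the increments $\partial_jW$, $j\le t$, in steps sent by $l$. By induction, $\widetilde W_n-[W]_n\to0$ in $L^2$. The martingales $[A]_t$ and $\widetilde W_t$ never move together, so
$$[A]_n\widetilde W_n=\sum_t(\partial_tA)\widetilde W_{t-1}+\sum_t[A]_{t-1}(\widetilde W_t-\widetilde W_{t-1}).$$
The last sum tends to zero in $L^2$ by (15). By (b), the left side differs from $[AW]_n$ by $o(1)$ in $L^2$. Thus $[AW]_n$ is within $o(1)$ of the terminal value of a martingale that moves only when $m$ sends. Orthogonality of increments gives (c).

For (d), expand
$$\langle[Z]_T,[Z']_T\rangle=\sum_{t\le T}\Big(\langle[Z]_{t-1},\partial_tZ'\rangle+\langle\partial_tZ,[Z']_{t-1}\rangle+\langle\partial_tZ,\partial_tZ'\rangle\Big).$$
The first two sums tend to zero in $L^2$ by (15). In each step, at least one of $m,l$ is silent. Hence the third sum tends to zero in $L^1$ by (c) and Cauchy–Schwarz. ∎

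### E. Division into Epochs

Fix $\epsilon>0$. Let $T_0=0$. Let $T_i$ be the first $t>T_{i-1}$ with
$$\max_m\|[x_m]_t-[x_m]_{T_{i-1}}\|^2>\epsilon/2,$$
or $n$ if there is none. These martingales have bounded expected quadratic variation. We can therefore fix $J$, independent of $N$, with $\mathbb P(T_J<n)\le\epsilon$.

For $i\in[J]$, define
$$e_{m,i}=[x_m]_{T_i}-[x_m]_{T_{i-1}},\qquad\delta_{m,i}=\|e_{m,i}\|^2,\qquad q_m^{(i)}=\sum_{j\le i}\delta_{m,j}.$$
By Lemma 6(c), only the sender's posterior mean can move by more than $o_P(1)$ in the last step of an epoch. Hence, with probability tending to one,
$$\text{for each }i,\text{ at most one }m\text{ has }\delta_{m,i}>\epsilon.\tag{16}$$

By Lemma 6(a),(d), the $MJ$ vectors $e_{m,i}$ have pairwise inner products $o_P(1)$. Take a polar decomposition of the matrix with these columns. Continuity of the matrix square root gives orthonormal vectors $u_{m,i}$, determined by the final transcript, with $e_{m,i}=\sqrt{\delta_{m,i}}\,u_{m,i}+o_P(1)$. Put
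$$a_{m,i}=s_m+\Xi_m\sum_{l\ne m}\sum_{j\le i}\sqrt{\delta_{l,j}}\,u_{l,j}=s_m+\Xi_m[y_m]_{T_i}+o_P(1).$$

For bounded $\mathcal F_{T_i}$-measurable $v$, (R2), Lemma 6(b) and (7) give
$$\langle v,a_{m,i}\rangle=\langle v,[x_m]_{T_i}\rangle+o_P(1).\tag{17}$$
Writing $\bar y=[y_m]_{T_i}$, (R2) and Lemma 6(b) also give
$$\|a_{m,i}\|^2=\sigma+\tau\|\bar y\|^2+2\langle[\Xi_m^\top s_m]_{T_i},\bar y\rangle+\langle[\Theta_my_m]_{T_i},\bar y\rangle+o_P(1).$$
Both inner products are $o_P(1)$ by Lemma 6(d). Now use (17) with $v=[x_m]_{T_i}$ and with $v=e_{m,i}$. With $r_m$ as in (9), we obtain
$$\Big\|a_{m,i}-\sum_{j\le i}\sqrt{\delta_{m,j}}\,u_{m,j}\Big\|^2=r_m(q^{(i)})+o_P(1),\tag{18}$$
$$\langle u_{m,i},a_{m,i}\rangle^2\ge2\sqrt{\delta_{m,i}}\,\langle u_{m,i},a_{m,i}\rangle-\delta_{m,i}=\delta_{m,i}+o_P(1).\tag{19}$$

### F. Counting Transcripts

Let $E_{m,i}$ be spanned by all $u_{l,j}$ with $l\ne m$ and by the $u_{m,j}$ with $j<i$. Define
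$$\beta_{m,i}=\frac{\langle u_{m,i},a_{m,i}\rangle^2}{\operatorname{dist}(a_{m,i},E_{m,i})^2},$$
with $0/0=0$.

Fix one possible transcript, and thus the $u_{m,i}$ and $\delta_{m,i}$. Evaluate the $\beta_{m,i}$ under the Haar prior, without conditioning on this transcript. Let $Q$ be an orthogonal matrix that fixes $E_{m,i}$ pointwise. The map $O_m\mapsto QO_m$ preserves the prior and sends each $a_{m,j}$ to $Qa_{m,j}$. It leaves $\beta_{m,j}$ unchanged for $j<i$.

For uniform $Q$, the variable $\beta_{m,i}$ is either zero or has the $\mathrm{Beta}(\frac12,\frac{N'-1}2)$ law, where $N'=N-\dim E_{m,i}\ge N-MJ+1$. Set $p=(N-MJ-2)/2$. Then
$$\mathbb E_Q(1-\beta_{m,i})^{-p}\le\frac{\mathrm B(\frac12,1)}{\mathrm B(\frac12,\frac{N-1}2)}\le K\sqrt N .$$
Induction on $i$ and independence across devices give
$$\mathbb E\prod_{m,i}(1-\beta_{m,i})^{-p}\le(K\sqrt N)^{MJ}.$$
Apply Markov's inequality and take a union bound over the $2^{NR+o(N)}$ transcripts. With probability tending to one, the actual transcript satisfies $-\sum_{m,i}\log_2(1-\beta_{m,i})\le2R+\epsilon$.

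The left side of (18) bounds the squared distance from $a_{m,i}$ to $E_{m,i}+\mathbb Ru_{m,i}$. Thus (18) and (19) imply, with probability tending to one,
$$\min_{m,i}r_m(q^{(i)})\ge-\epsilon,\qquad\sum_{m,i}\log_2\Big(1+\frac{\delta_{m,i}}{r_m(q^{(i)})+2\epsilon}\Big)\le2R+2\epsilon.\tag{20}$$

### G. Integration Along the Path

Assume (16) and (20). Join $q^{(0)}=0,q^{(1)},\dots,q^{(J)}$ by increasing one coordinate at a time. In each epoch, move the exceptional coordinate in (16) first. Put $\tilde r_m=r_m+3\epsilon$.

When coordinate $m$ moves in epoch $i$, every other coordinate is within $\epsilon$ of its value in $q^{(i)}$. Since $(M-1)\tau<1$, the move ends with $\tilde r_m\ge r_m(q^{(i)})+2\epsilon>0$. Moves of other coordinates do not decrease $\tilde r_m$. So all $\tilde r_m$ stay positive, and (20) gives
$$\mathcal I:=\sum_m\int\frac{dq_m}{\tilde r_m}\le(2R+2\epsilon)\ln2 .$$

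Let $D_0=\Gamma(\sigma+3\epsilon)$ and $D=D_0-\sum_mq_m$. By (3) and (9),
$$\frac1M\sum_m\tilde r_m=\frac D\Gamma,\qquad(1+\tau)\,dq_m=-d\tilde r_m-\tau\,dD .$$
The arithmetic–geometric and arithmetic–harmonic mean inequalities now give
$$(1+\tau)\mathcal I=\sum_m\ln\frac{\sigma+3\epsilon}{\tilde r_m^{\rm end}}+\tau\int\sum_m\frac{-dD}{\tilde r_m}\ge(M+\tau M\Gamma)\ln\frac{D_0}{D^{\rm end}}.$$
By (3), $M+\tau M\Gamma=(1+\tau)\Gamma$. Consequently,
$$\sum_mq_m^{(J)}\le\Gamma(\sigma+3\epsilon)\big(1-2^{-(2R+2\epsilon)/\Gamma}\big).$$

On $\{T_J=n\}$, both $\sum_m\|[x_m]_n\|^2$ and $\|[\theta^\star]_n\|^2$ equal the left side up to $o_P(1)$. These quantities are bounded, and $\mathbb P(T_J<n)\le\epsilon$. Take expectations, let $N\to\infty$, and then let $\epsilon\to0$. The identity $\operatorname{mmse}(Z)=\mathbb E\|Z\|^2-\mathbb E\|[Z]_n\|^2$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

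For achievability, use $V=\|e\|^2+\sum_m\|d_m\|^2/\kappa_m$, where $e=\theta-\theta^\star$ and $d_m=g_m-g_m^\star$. Put $z_m=2\Gamma_m$. Since $4\Gamma_m(\Gamma_m-1)=\kappa_m$,
$$\frac1{z_m^2}+\frac2{z_m\kappa_m}=\frac1{\kappa_m}.$$
Device $m$ solves $\nabla f_m(p_m)+z_mp_m=g_m+z_m\theta$ and sets $u_m=p_m-\theta$. As before, $\|u_m\|\le K\sqrt V$. Let $B_mu$ add $u$ to $\theta$ and $-z_mu$ to $g_m$. Let $v$ add $-\frac12(\theta+\sum_mg_m)=-\frac12(e+\sum_md_m)$ to $\theta$ only.

After an exact update by device $m$, the errors $e',d_m'$ satisfy $e'+d_m'/z_m=e+d_m/z_m$. Convexity and smoothness give $\langle e',d_m'\rangle\ge\|d_m'\|^2/\kappa_m$. Thus $\|e'\|^2+\|d_m'\|^2/\kappa_m\le\|e+d_m/z_m\|^2$, which yields
$$\Gamma_m[V(w+B_mu_m)-V(w)]\le\langle e,d_m\rangle-\|d_m\|^2/\kappa_m .$$
Summing and adding $2\langle w-w^\star,v\rangle=-\|e\|^2-\sum_m\langle e,d_m\rangle$ proves (4). Lemma 1 gives achievability.

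For (11), set $f_m=0$ outside $\mathcal S$, so that the PS can simulate those devices. Let $\kappa_0=\min_{m\in\mathcal S}\kappa_m$. Inside $\mathcal S$, the losses $f_m+\|\cdot\|^2/(2k)$ can be any $1/k$-strongly convex, $(1/k+\kappa_0)$-smooth functions. Rescaling the model to meet the present normalization changes errors only by a constant factor. Apply (2) with $k$ devices and condition number $1+k\kappa_0$, and let $b\to\infty$:
$$\sum_{m\in\mathcal S}\gamma_m\ge\frac k2\left(1+\sqrt{(1+\kappa_0)\frac{1+(k-1)\kappa_0}{1+k\kappa_0}}\right)\ge\sqrt{k(k-1)}\,\frac{1+\sqrt{1+\kappa_0}}2 .$$

Finally, order the devices so that $\Gamma_1\ge\dots\ge\Gamma_M$, and apply (11) to consecutive blocks of size $k$. This gives
$$\sum_m\gamma_m\ge(k-1)\sum_{j\le M/k}\Gamma_{jk}\ge\Big(1-\frac1k\Big)\sum_{m\ge k}\Gamma_m\ge S-\frac Sk-(k-1)\Gamma_1 .$$
Choose $k=\lceil\sqrt{S/\Gamma_1}\rceil$. ∎
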